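\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amsthm}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Union-Free Codes for Two Defectives\\ with Nearly Logarithmic Decoding Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A $2$-union-free code identifies at most two defectives among $n$ samples from $t$ non-adaptive tests. Vorobyev proved that at rate $0.3017$ there are such codes in which every vector of outcomes covers at most $\sqrt n$ columns, so that decoding takes $O(tn)$ operations. We reduce the decoding complexity exponentially while raising the rate. For every fixed rate below $1/3$ and all large $t$ there is a $2$-union-free code that is decoded without error by a Boolean circuit of size $O(t\log^9t)=(\log n)^{1+o(1)}$, and in which every vector of outcomes covers at most $n^{1/7}$ columns. With the same decoding complexity, the number of covered columns can be bounded by a constant at rate $0.32$, and by $16$ at rate $0.3018$. The codes are obtained by the probabilistic method and are not explicit.
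\end{abstract}

\section{Introduction}\label{sec::intro}
In group testing, which goes back to Dorfman~\cite{dorfman}, a few defective samples have to be found in a population of size $n$. A test is applied to a subset of the population and tells whether this subset contains a defective. We work in the combinatorial non-adaptive model: all $t$ tests are fixed in advance, and the answer must be correct for every set of at most $d$ defectives. A scheme is judged by its rate $(\log_2n)/t$ and by the cost of decoding. Other models are surveyed in~\cite{duhwang,ajs}.

The schemes that solve this problem are exactly the \textit{union-free codes} of Kautz and Singleton~\cite{ks}. Exhaustive search decodes them in $O(tn^d)$ operations. The narrower classes of \textit{disjunctive codes}~\cite{ks} and \textit{strongly separable matrices}~\cite{fan,qian} are decoded in $O(tn)$ operations, but their known rates are smaller. Vorobyev~\cite{vorobyev} introduced \textit{union-free codes with fast decoding} (UFFD codes), which also need $O(tn)$ operations, and proved that for $d=2$ they attain rate $0.3017$. Goshkoder, Polyanskii and Vorobyev~\cite{gpv} extended this to $d\ge3$. For $d=2$ they list $0.3017$ as the best rate with $O(tn)$ decoding, and the bound $0.3135$ of Coppersmith and Shearer~\cite{cs} as the best rate with unrestricted decoding.

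At a positive rate, $tn$ is exponential in the length $t$ of the decoder's input. Decoders running in time polynomial or nearly linear in $t$ are known~\cite{inr,npr,cn}, but these results control the number of tests at best up to a constant factor, and for fixed $d$ this factor is what determines the rate. For $d=2$ there is also a classical algebraic scheme based on $B_2$-sequences~\cite{lindstrom,ff}. It is decoded in time polynomial in $t$ and has rate $1/4$.

We show that for $d=2$ nearly optimal decoding complexity is compatible with a rate above all those just mentioned. For every fixed rate below $1/3$ and all large $t$ we prove the existence of a $2$-UFFD code whose decoder is a Boolean circuit of size $O(t\log^9t)$. This size accounts for all stored data, so the decoder consults neither the testing matrix nor any other large table. Every decoder must read at least $\log_2n$ test results, so the complexity is optimal up to a power of $\log t$. We also strengthen the combinatorial content of the theorem in~\cite{vorobyev}. There, a vector of outcomes may cover $\sqrt n$ columns. We replace $\sqrt n$ by $16$ at rate $0.3018$, by $2000$ at rate $0.32$, and by $n^{1/7}$ at any rate below $1/3$.

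Several ingredients come from earlier work. Sampling from a cancellative family and then deleting bad quadruples is the method of~\cite{cs}. Frankl and F\"uredi~\cite{ff} obtained the exponent $1/3$ for weakly union-free families, in which only disjoint pairs must have different unions. Lemma~\ref{lem::tolhuizen} is due to Tolhuizen~\cite{tolhuizen}. Random codes of rate close to $1/2$ that leave few candidate pairs were used for two-stage testing in~\cite{twostage}. Random tree codes come from sequential decoding~\cite{wr}, and recovering a list from the lists for two halves follows~\cite{npr}. Our main step is to let the prefix of a word select the Tolhuizen class of its next block. This gives a cancellative inner code of rate $1/2-o(1)$ in which \emph{every} vector has few representations as a Boolean sum of two words. Such a code can be decoded segment by segment with an arbitrarily small loss of rate.

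Section~\ref{sec::notation} contains definitions. Section~\ref{sec::main} describes our codes and their decoder. In Section~\ref{sec::proof} we state and prove the lower bound, and Section~\ref{sec::conclusion} lists open questions.

\section{Preliminaries}\label{sec::notation}
We write $[n]=\{1,\ldots,n\}$. Binary vectors are also called words. The weight $|\x|$ is the number of ones in $\x$, the Boolean sum $\x\vee\y$ is the coordinatewise OR, and $\x\y$ is the concatenation. A word $\x$ covers $\y$ if $\x\vee\y=\x$. The binary entropy is
$$
h(p)=-p\log_2p-(1-p)\log_2(1-p).
$$
A testing scheme is a binary $t\times n$ matrix $C$ with columns $\bc_1,\ldots,\bc_n$. A set of defectives $D\subset[n]$ produces the vector of outcomes $\br=\bigvee_{i\in D}\bc_i$, which is zero for $D=\emptyset$.

\begin{definition}[\cite{ks,vorobyev}]
A matrix $C$ is a $d$-union-free code if the sets $D$ with $|D|\le d$ produce pairwise different vectors of outcomes. It is a $d$-UFFD code if, in addition, none of these vectors covers more than $n^{1/d}$ columns.
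\end{definition}

With a general bound $L$ in place of $n^{1/d}$, such codes are known as list-decoding separable matrices, see~\cite{gpv}. If $n_{UFFD}(t,d)$ is the largest number of columns in a $d$-UFFD code with $t$ rows, then
$$
R_{UFFD}(d)=\limsup_{t\to\infty}\frac{\log_2n_{UFFD}(t,d)}{t}.
$$
The rate $R_{UF}(d)$ of union-free codes is defined in the same way.

\begin{definition}
A set of words $F$ is cancellative if $\x\vee\y=\x\vee\z$ implies $\y=\z$ for all $\x,\y,\z\in F$.
\end{definition}

Subsets and Cartesian products of cancellative sets are cancellative.

We use standard polynomial hashing. Identify the words of length $s$ with the integers $0,\ldots,2^s-1$, and fix a prime $P$ with $2^s<P<2^{s+1}$. Let $f$ be a polynomial over $\mathbb F_P$ of degree less than $\kappa$, with values regarded as integers in $\{0,\ldots,P-1\}$. A \textit{filter} of length $s$ and order $\kappa$ is a set of the form
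$$
\Phi=\{\x\in\{0,1\}^s: f(\x)<Q\},
$$
where $Q$ is an integer. A \textit{labelling} of length $s$ and order $\kappa$ is a map of the form $\psi(\x)=1+(f(\x)\bmod n)$.

If $f$ is uniformly random, then its values at any $\kappa$ or fewer distinct points are independent and uniform. For $q\in[2^{-s},1]$, a \textit{random filter of density $q$} is given by such an $f$ and $Q=\lceil qP\rceil$. The events $\x\in\Phi$ are then $\kappa$-wise independent, and each has probability between $q$ and $2q$.

All Boolean circuits below have gates of fan-in at most two. Multiplication of $s$-bit integers has circuits of size $O(s\log^2s)$~\cite{ss}. The same holds for reduction modulo a fixed integer, which amounts to multiplication by a precomputed approximation of its reciprocal.

\section{Layered Union-free Codes and Their Decoding}\label{sec::main}
Take integers $m,k\ge1$ and put $m_j=2^jm$ and $T=m_k$. Given an \textit{inner code} $B_0\subset\{0,1\}^m$ and filters $\Phi_j$ of length $m_j$, $j\in[k]$, define
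$$
B_j=(B_{j-1}\times B_{j-1})\cap\Phi_j.
$$
To every word of length $m_j$ we attach a list of words of $B_j$:
\begin{align*}
\cL_0(\bu)&=\{\x\in B_0:\x\vee\y=\bu\text{ for some }\y\in B_0\},\\
\cL_j(\bu'\bu'')&=\bigl(\cL_{j-1}(\bu')\times\cL_{j-1}(\bu'')\bigr)\cap\Phi_j,
\end{align*}
where $\bu'$ and $\bu''$ have length $m_{j-1}$. Induction on $j$ shows that
\begin{equation}\label{eq::list}
\x,\y\in B_j\quad\Longrightarrow\quad\x,\y\in\cL_j(\x\vee\y).
\end{equation}

\begin{definition}\label{def::layered}
Let $\Gamma$ be a positive integer. A $T\times n$ matrix $C$ is a $\Gamma$-layered code if there are $m,k,B_0,\Phi_1,\ldots,\Phi_k$ as above, and a filter $\Phi$ and a labelling $\psi$ of length $T$, with the following properties, where $A=B_k\cap\Phi$.
\begin{enumerate}
\item We have $m\le\Gamma$. For $j\in[k]$, the order of $\Phi_j$ and the sizes of all lists $\cL_j(\bu)$ are at most $\Gamma j^2$.
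\item The orders of $\Phi$ and $\psi$ are at most $\Gamma$. Every column $\bc_i$ is a non-zero word of $A$, and $\psi(\bc_i)=i$.
\item If $i,j\in[n]$ and $\z,\bv\in A$ satisfy $\bc_i\vee\bc_j=\z\vee\bv$, then $\{\z,\bv\}=\{\bc_i,\bc_j\}$. Here $i=j$ and $\z=\bv$ are allowed.
\end{enumerate}
\end{definition}

The decoder returns $\emptyset$ if $\br$ is zero. Otherwise it makes three steps.

\textbf{Step 1.} Cut $\br$ into $2^k$ segments of length $m$ and look up the list $\cL_0$ of each segment.

\textbf{Step 2.} For $j=1,\ldots,k$, join the segments in consecutive pairs and compute their lists $\cL_j$ from the definition.

\textbf{Step 3.} Find $\x,\y\in\cL_k(\br)\cap\Phi$, possibly equal, with $\x\vee\y=\br$. Return $\{\psi(\x),\psi(\y)\}$.

\begin{proposition}\label{pr::decoder}
For a $\Gamma$-layered code this algorithm recovers every set of at most two defectives. In particular, the code is $2$-union-free. For fixed $\Gamma$, the algorithm makes $O(T)$ arithmetic operations on $O(T)$-bit integers, and it can be implemented by a Boolean circuit of size $O(T\log^9T)$.
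\end{proposition}
\begin{proof}
The columns are non-zero, so $\br$ is zero only for $D=\emptyset$. Let $D=\{i,j\}$, possibly with $i=j$. By~\eqref{eq::list}, both $\bc_i$ and $\bc_j$ belong to $\cL_k(\br)\cap\Phi$, so Step~3 finds some pair. This pair lies in $A$. By property~3 it is $\{\bc_i,\bc_j\}$, and by property~2 the answer is $D$.

Step~1 uses a table of constant size and has constant cost per segment. At level $j$ of Step~2 there are $2^{k-j}$ segments, each with $O(j^4)$ candidates. By Horner's rule, a candidate is tested against $\Phi_j$ with $O(j^2)$ modular operations on $O(m_j)$-bit integers. The total number of operations is
$$
\sum_{j=1}^kO(2^{k-j}j^6)=O(2^k)=O(T),
$$
and Step~3 adds $O(k^4)$ more.

In a circuit, keep each list of level $j$ in $\Gamma j^2$ registers, with one extra bit per register marking it as occupied. Moving an accepted candidate to the first free register takes $O(j^2m_j)$ gates. Thus level $j$ needs $O(2^{k-j}j^6m_j\log^2m_j)=O(T\log^8T)$ gates. There are $k\le\log_2T$ levels, and Step~3 needs $O(T\log^4T)$ gates.
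\end{proof}

\section{Lower bound for $d=2$}\label{sec::proof}
The bounds of~\cite{vorobyev} and~\cite{cs} read
\begin{gather*}
0.3017\le R_{UFFD}(2)\le R_{UF}(2),\\
0.31349\le R_{UF}(2)\le0.4998.
\end{gather*}
For disjunctive codes and strongly separable matrices the corresponding lower bounds are $0.1825$ and $0.2237$, see~\cite{gpv,qian}.

Put $\tau=1+\sqrt2$, and for $0<p<1/2$ define
$$
\rho=\rho(p)=h(p)-p\log_2\tau,\qquad\sigma=\sigma(p)=h(p)-2p.
$$
Note that $0<\sigma<\rho<1$. Our main result is the following.

\begin{theorem}\label{th::main}
Fix $0<p<1/2$ and $0<R<\frac23\rho(p)$, and let $n=\lfloor2^{Rt}\rfloor$. Suppose that either
\begin{enumerate}
\item[(a)] $L\ge2$ is a fixed integer and $R<(1-1/L)\sigma(p)$, or
\item[(b)] $L=\lfloor n^\lambda\rfloor$, where $\lambda\in(0,1]$ is fixed and $(1-\lambda)R<\sigma(p)$.
\end{enumerate}
Then for all sufficiently large $t$ there is a $2$-union-free code of size $t\times n$ such that, for every set of at most two defectives, the vector of outcomes covers at most $L$ columns. The code is decoded by a Boolean circuit of size $O(t\log^9t)$, where the implied constant depends only on the fixed parameters.
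\end{theorem}

\begin{corollary}\label{cor::numbers}
The conclusion of Theorem~\ref{th::main} holds for the following values of $R$ and $L$.
\begin{center}
\begin{tabular}{c|cccc}
$R$&$0.3018$&$0.315$&$0.32$&any $R\in(0,1/3)$\\ \hline
$L$&$16$&$50$&$2000$&$\lfloor n^{1/7}\rfloor$
\end{tabular}
\end{center}
In particular, $R_{UFFD}(2)\ge1/3$.
\end{corollary}
\begin{proof}
For the first three columns apply case~(a) with the following parameters, where the values are rounded down.
\begin{center}
\begin{tabular}{c|ccc}
$p$&$0.2$&$0.21$&$0.22$\\ \hline
$2\rho/3$&$0.311744$&$0.316304$&$0.320283$\\
$\sigma$&$0.321928$&$0.321482$&$0.320167$
\end{tabular}
\end{center}
For the last column take $p=1-1/\sqrt2$. Then $(1-p)/p=\tau$, so $h(p)=\frac12+p\log_2\tau$ and $\rho=\frac12$. Moreover, $\sigma=0.2866\ldots>2/7$, so case~(b) applies with $\lambda=1/7$.
\end{proof}

The function $\sigma$ is familiar from list-decoding disjunctive codes, which have a bounded number of covered columns but need not be union-free. Their random coding bound tends to $\max_p\sigma(p)=0.3219\ldots$ as the list size grows~\cite{dvps}. The third column of Corollary~\ref{cor::numbers} is within $0.002$ of this value.

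We prove Theorem~\ref{th::main} by choosing in turn the inner code, the filters $\Phi_j$, and the columns. From now on $p$ is fixed.

\subsection{The inner code}

\begin{lemma}[Tolhuizen~\cite{tolhuizen}]\label{lem::tolhuizen}
Let $1\le w\le b$ and $K\ge2^w$ be integers. There are a set $W$ of at least $\frac14\binom bw$ words of length $b$ and weight $w$, and a map $\chi:W\to[K]$, with the following property. If $\x,\y,\z\in W$, $\chi(\y)=\chi(\z)$ and $\x\vee\y=\x\vee\z$, then $\y=\z$.
\end{lemma}
\begin{proof}
Any $w$ given columns of a uniformly random $w\times b$ matrix over $\mathbb F_2$ are linearly independent with probability $\prod_{i=1}^w(1-2^{-i})>1/4$. Fix a matrix $H$ for which at least a quarter of all $w$-sets of columns are independent, and let $W$ consist of the indicator vectors of these sets. Put $\chi(\y)=H\y$, identifying $\mathbb F_2^w$ with a subset of $[K]$. If $\x\vee\y=\x\vee\z$, then $\x$ covers the modulo $2$ sum $\y+\z$. The columns marked by $\x$ are independent, so $H(\y+\z)=0$ forces $\y=\z$.
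\end{proof}

\begin{lemma}\label{lem::inner}
As $m\to\infty$, there are cancellative sets $F\subset\{0,1\}^m$ of constant positive weight such that
\begin{enumerate}
\item[(i)] $|F|\ge2^{(\rho-o(1))m}$;
\item[(ii)] every word of length $m$ is the Boolean sum of at most $2^{o(m)}$ pairs of words of $F$;
\item[(iii)] the Boolean sum of any two words of $F$ covers at most $2^{(\rho-\sigma+o(1))m}$ words of $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $m=b^2$, since the remaining $O(\sqrt m)$ coordinates can be filled with zeros. Put
$$
w=\lfloor pb\rfloor,\qquad K=\lceil2\tau^w\rceil,\qquad\Delta=\tau^{2w},
$$
and take $W$ and $\chi$ from Lemma~\ref{lem::tolhuizen}. For every $\bv\in\{0,1\}^b$, summation over ordered pairs of arbitrary words gives
$$
\sum_{\ba\vee\ba'=\bv}\tau^{-|\ba|-|\ba'|}=(2\tau^{-1}+\tau^{-2})^{|\bv|}=1.
$$
Consequently,
\begin{equation}\label{eq::pairs}
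\bigl|\{(\ba,\ba')\in W^2:\ba\vee\ba'=\bv\}\bigr|\le\Delta.
\end{equation}

We grow random sets $F_j\subset W^j$, $0\le j\le b$. The set $F_0$ consists of the empty word. Given $F_j$, choose $g(\x)\in[K]$ uniformly and independently for all $\x\in F_j$, and put
$$
F_{j+1}=\{\x\ba:\x\in F_j,\ \ba\in W,\ \chi(\ba)=g(\x)\}.
$$
Some words may have no continuation. All words of $F_b$ have weight $bw$, and
\begin{equation}\label{eq::size}
\E|F_b|=(|W|/K)^b\ge2^{(\rho-o(1))m}.
\end{equation}

Every $F_j$ is cancellative. Indeed, suppose that $\x\vee\y=\x\vee\z$ with $\y\ne\z$, and consider the first block of length $b$ in which $\y$ and $\z$ differ. Their preceding blocks coincide, so the two differing blocks have the same value of $\chi$. This contradicts Lemma~\ref{lem::tolhuizen}.

For (ii) and (iii) we use that a random variable $\xi\in[0,1]$ satisfies
\begin{equation}\label{eq::mgf}
\E\,2^\xi\le1+\E\xi\le2^{2\E\xi}.
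\end{equation}

Fix a word $\bu=\bu_1\ldots\bu_b$ with blocks of length $b$. Let $M_j$ be the number of two-element sets $\{\x,\y\}\subset F_j$ with $\x\vee\y=\bu_1\ldots\bu_j$. These pairs are pairwise disjoint, because $F_j$ is cancellative. A pair counted by $M_{j+1}$ has the form $\{\x\ba,\y\ba'\}$ with $\x,\y\in F_j$. If $\x=\y$, then $\x=\bu_1\ldots\bu_j$, and by~\eqref{eq::pairs} there are at most $\Delta$ pairs of this kind. Otherwise the pair continues a pair counted by $M_j$.

Condition on $F_j$. By~\eqref{eq::pairs}, a pair counted by $M_j$ has at most $\Delta$ continuations counted by $M_{j+1}$, and their expected number is at most $\Delta/K^2\le1/4$. The numbers of continuations of disjoint pairs are independent. Hence~\eqref{eq::mgf} gives
$$
\E\bigl[2^{M_{j+1}/\Delta}\mid F_j\bigr]\le2\cdot2^{M_j/(2\Delta)}\le2\cdot2^{M_j/\Delta}.
$$
As $M_0=0$, we get $\E\,2^{M_b/\Delta}\le2^b$. By Markov's inequality,
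\begin{equation}\label{eq::tail1}
\Pr(M_b>4m\Delta)\le2^{-3m}.
\end{equation}

Next suppose that every block of $\bu$ has weight at most $2w$, as is the case for the Boolean sum of two words of $F_b$. Let $N_j$ be the number of words of $F_j$ covered by $\bu_1\ldots\bu_j$, so that $N_0=1$. Put $\Lambda=2\cdot4^w/K$. From $2\tau^w\le K\le3\tau^w$ and $w\ge1$ we obtain $1\le\Lambda\le(4/\tau)^w$. Given $F_j$, a word counted by $N_j$ has at most $4^w$ continuations counted by $N_{j+1}$, and their expected number is at most $4^w/K=\Lambda/2$. These numbers are independent for different words. For $Z_j=N_j/(4^w\Lambda^j)$, inequality~\eqref{eq::mgf} therefore gives
$$
\E\bigl[2^{Z_{j+1}}\mid F_j\bigr]\le2^{Z_j}.
$$
Thus $\E\,2^{Z_b}\le2$, and
\begin{equation}\label{eq::tail2}
\Pr(N_b>4m\,4^w\Lambda^b)\le2^{-3m}.
\end{equation}

The probability that the event in~\eqref{eq::tail1} or~\eqref{eq::tail2} occurs for some admissible $\bu$ is at most $2^{1-2m}$. Since $|F_b|\le2^m$, such realizations contribute at most $1$ to $\E|F_b|$. So there is a realization $F=F_b$ for which none of these events occurs and $|F|\ge\E|F_b|-1$. Now (i) follows from~\eqref{eq::size}, and (ii) follows from $4m\Delta=2^{O(\sqrt m)}$. Finally, (iii) holds because $4m\,4^w=2^{O(\sqrt m)}$ and $\Lambda^b\le(4/\tau)^{pm}=2^{(\rho-\sigma)m}$.
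\end{proof}

\subsection{The filters}

\begin{lemma}\label{lem::outer}
For every $\eps\in(0,1)$ there is a constant $\Gamma_0$ with the following property. For all large $t$ one can choose $m,k,B_0,\Phi_1,\ldots,\Phi_k$ with $T=2^km\le t$, so that property~1 of Definition~\ref{def::layered} holds with $\Gamma=\Gamma_0$, and the set $B=B_k$ satisfies:
\begin{enumerate}
\item[(i)] $B$ is cancellative and has constant positive weight;
\item[(ii)] $|B|\ge2^{(\rho-3\eps)t}$;
\item[(iii)] the Boolean sum of any two words of $B$ covers at most $2^{(\rho-\sigma+\eps)t}$ words of $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m_*\ge1/\eps$ be a large integer depending only on $p$ and $\eps$. Put $k=\lfloor\log_2(t/m_*)\rfloor$ and $m=\lfloor t/2^k\rfloor$. Then $m_*\le m<2m_*$ and $(1-\eps)t\le T\le t$. Let $B_0$ be the set from Lemma~\ref{lem::inner}. Whatever the filters are, $B$ lies in the product of $2^k$ copies of $B_0$. This gives (i) and, for large $m_*$, also (iii).

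Let $\ell_0$ be the largest size of a list $\cL_0(\bu)$, so that $\ell_0=2^{o(m)}$. For $j\ge1$ put
$$
\ell_j=\lceil6/\eps\rceil j^2,\qquad q_j=2^{-\eps m_j/j^2}.
$$
If $m_*$ is large enough, then
\begin{equation}\label{eq::slack}
2\ell_{j-1}^2\le q_j^{-1/2}=2^{\eps m2^{j-1}/j^2}\quad\text{for all }j\ge1.
\end{equation}
For $j=1$ this follows from $\ell_0=2^{o(m)}$. For $j\ge2$ it holds because $j^22^{-j}\log_2(2\ell_{j-1}^2)$ is bounded by a constant depending only on $\eps$.

We choose the filters one at a time, keeping all lists of level $j$ of size at most $\ell_j$. Suppose that this has been done up to level $j-1$. Let $\Phi_j$ be a random filter of order $\ell_j$ and density $q_j$. For a fixed $\bu$, the list $\cL_j(\bu)$ is the intersection of $\Phi_j$ with a fixed set of at most $\ell_{j-1}^2$ words. By $\ell_j$-wise independence and~\eqref{eq::slack},
$$
\Pr\bigl(|\cL_j(\bu)|\ge\ell_j\bigr)\le(2q_j\ell_{j-1}^2)^{\ell_j}\le q_j^{\ell_j/2}\le2^{-3m_j}.
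$$
So the probability that some list of level $j$ is too long is at most $2^{-2m_j}\le q_j/2$. On the other hand, $\E|B_j|\ge q_j|B_{j-1}|^2$, and $|B_j|\le|B_{j-1}|^2$ always. Hence there is a filter for which no list is too long and
$$
|B_j|\ge\tfrac12q_j|B_{j-1}|^2.
$$

Take logarithms, divide by $m_j$ and sum over $j$. For large $m_*$ this yields
$$
\frac{\log_2|B|}{T}\ge\frac{\log_2|B_0|}{m}-\sum_{j\ge1}\Bigl(\frac{\eps}{j^2}+\frac1{2^jm}\Bigr)\ge\rho-2\eps,
$$
since $\sum_{j\ge1}j^{-2}<2$. Together with $(1-\eps)t\le T\le t$ this proves (ii). We can take $\Gamma_0=\max(2m_*,\lceil6/\eps\rceil)$.
\end{proof}

\subsection{The columns}

\begin{proof}[Proof of Theorem~\ref{th::main}]
For $\eps\in(0,1)$ put $S=R+\eps$ and $\theta=S-\sigma+4\eps$. By the assumptions of the theorem we can fix $\eps$ so small that
\begin{equation}\label{eq::rate}
3S<2(\rho-3\eps),
\end{equation}
and also $S+(L-1)\theta<0$ in case~(a), or $\theta<\lambda R$ in case~(b). In case~(a) put $a=L-1$. In case~(b) fix a positive integer $a$ with $S+a(\theta-\lambda R)<0$. In both cases $a$ does not depend on $t$, we have $1\le a<L$ for large $t$, and
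\begin{equation}\label{eq::a}
2^{(S+a\theta)t}(L-a)^{-a}\to0\quad\text{as }t\to\infty.
\end{equation}

Take $B$ from Lemma~\ref{lem::outer} and put $q=2^{St}/|B|$. Then
$$
2^{-T}\le q\le2^{(S-\rho+3\eps)t}\le1.
$$
Let $\Phi$ be a random filter of length $T$, order $a+3$ and density $q$, and let $A=B\cap\Phi$. We have $\E|A|\ge2^{St}$. Two kinds of configurations will be removed from $A$.

Call $(\x,\y,\z,\bv)\in B^4$ a \textit{bad quadruple} if $\x\vee\y=\z\vee\bv$ and $\{\x,\y\}\ne\{\z,\bv\}$. Its four words are distinct. Indeed, if $\x=\y$, then $\x$ covers $\z$ and $\bv$, and all four words are equal because they have the same weight. The case $\z=\bv$ is symmetric. If the two pairs share a word, then they coincide because $B$ is cancellative.

By~\eqref{eq::list}, the words $\z$ and $\bv$ belong to $\cL_k(\x\vee\y)$. So there are at most $|B|^2\Gamma_0^2k^4$ bad quadruples. The expected number $E_0$ of those lying in $A^4$ satisfies
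$$
E_0\le|B|^2\Gamma_0^2k^4(2q)^4=\frac{16\Gamma_0^2k^4\,2^{4St}}{|B|^2}=o(2^{St}),
$$
by~\eqref{eq::rate}, Lemma~\ref{lem::outer}(ii) and $k\le\log_2t$.

Call an ordered pair $(\x,\y)$ of distinct words of $A$ \textit{crowded} if $\x\vee\y$ covers more than $L$ words of $A$. At least $L-1$ of these words differ from $\x$ and $\y$. Therefore a crowded pair extends in at least $(L-a)^a$ ways to a tuple $(\x,\y,\z_1,\ldots,\z_a)$ of distinct words of $A$ in which $\x\vee\y$ covers every $\z_i$. By Lemma~\ref{lem::outer}(iii), the set $B$ contains at most $|B|^22^{a(\rho-\sigma+\eps)t}$ tuples of this form. Hence the expected number $E_1$ of crowded pairs satisfies
\begin{align*}
E_1&\le|B|^22^{a(\rho-\sigma+\eps)t}(2q)^{a+2}(L-a)^{-a}\\
&\le2^{a+2}\,2^{(2S+a\theta)t}(L-a)^{-a}=o(2^{St}),
\end{align*}
where the last step is~\eqref{eq::a}.

Let $G$ be obtained from $A$ by deleting the first word of every bad quadruple in $A^4$ and of every crowded pair. Then $\E|G|\ge2^{St}-E_0-E_1$. For large $t$ we can thus fix $\Phi$ so that $|G|\ge2^{St}/2\ge n$.

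It remains to find a labelling that maps $G$ onto $[n]$. Fix an integer $\nu>1/\eps$, and let $\psi$ be the labelling of length $T$ given by a uniformly random polynomial of degree less than $2\nu$. Its prime satisfies $P>2^T\ge|G|\ge n$, so a given word receives a given label with probability at least $\lfloor P/n\rfloor/P\ge1/(2n)$. Fix $i\in[n]$, and let $X$ be the number of words of $G$ with label $i$. It is a sum of $2\nu$-wise independent indicators, and its mean is $\mu\ge2^{\eps t}/4\ge1$.

Expand $\E(X-\mu)^{2\nu}$ as a sum over $2\nu$-tuples of centered indicators. A term vanishes if some indicator occurs in it exactly once. For each remaining term, the pattern of equal indicators is a partition of $[2\nu]$ into at most $\nu$ parts, and there are at most $\nu^{2\nu}$ such partitions. An indicator $I$ satisfies $|\E(I-\E I)^r|\le\E I$ for $r\ge2$, so each partition contributes at most $\mu^\nu$. It follows that
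$$
\Pr(X=0)\le\frac{\E(X-\mu)^{2\nu}}{\mu^{2\nu}}\le\nu^{2\nu}\mu^{-\nu}=o(2^{-t}).
$$
Since $n\le2^t$, some choice of $\psi$ takes every value in $[n]$ on $G$. Fix it, and for each $i$ pick $\bc_i\in G$ with $\psi(\bc_i)=i$.

These columns form a $\Gamma$-layered code with the constant $\Gamma=\max(\Gamma_0,a+3,2\nu)$. Properties~1 and~2 hold by construction. Property~3 holds because no word of $G$ begins a bad quadruple in $A^4$. No two columns form a crowded pair, so their Boolean sum covers at most $L$ columns. The columns are distinct and have the same positive weight, so a single column covers only itself and the zero vector covers none. Append $t-T$ zero rows, which the decoder ignores. Proposition~\ref{pr::decoder} completes the proof.
\end{proof}

\section{Conclusion}\label{sec::conclusion}
For at most two defectives, every rate below $1/3$ is attained by UFFD codes that can be decoded with $(\log n)^{1+o(1)}$ Boolean operations. At rate $0.32$ one can also keep the number of covered columns bounded. These results are asymptotic: the hidden constants are large, and we give no way to compute a column from its index in time polynomial in $t$. Finding explicit codes with these parameters is an open problem. We also do not know whether a bounded number of covered columns is compatible with rates approaching $1/3$, or whether $R_{UFFD}(2)$ exceeds $1/3$.

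\end{document}
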